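# Portfolio Concentration under Sparse Correlation Information

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

## Abstract

Under a convex uncertainty model, investors with worst-case quadratic utility all choose the risky fund that maximizes the worst-case Sharpe ratio (SR). We ask how many assets such a fund needs when most correlations are unknown. We assume that variances are known, that means lie in intervals, and that correlations are confined to intervals only along the edges of a graph of bounded degree. We also assume that some well-conditioned covariance matrix is consistent with these data. We show that the number of assets needed to nearly attain the optimal worst-case SR, in the hardest such market on a given graph, is determined by the graph's sector size. This is the size of the pieces into which every group of assets can be split by cutting few edges. The two numbers agree up to a constant factor and a change of tolerances. In particular, a bounded number of assets suffices on a family of such graphs if and only if its induced subgraphs form a hyperfinite family, while on every expander some market requires a constant fraction of all the assets. The proof rests on a new gap between local and global positive semidefinite matrix completion.

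## 1 Introduction

Kim and Boyd [14] showed that two-fund separation survives model uncertainty. When the mean and covariance of returns range over a convex compact set, investors with worst-case quadratic utility agree on a single risky fund. This fund, the robust tangency portfolio (TP), maximizes the worst-case SR. In their example each covariance is confined to an interval, and the fund holds every asset.

In a large market, an investor may trust her correlation estimates only for a few peers of each asset. The trusted pairs form a sparse graph, and the other correlations are restricted only by positive semidefiniteness. It is then unclear whether a broad fund is of any use, since an adversary can make most pairs of assets move together. Could a handful of assets always do almost as well?

Correlation uncertainty is known to cause under-diversification. Liu and Zeng [16] studied this effect in one period. Pham, Wei and Zhou [19] showed in continuous time that enough ambiguity leaves a single risky asset in the portfolio, and they treated three assets completely. Concentration under dependence uncertainty is studied in [17]. We know of no result that relates the number of assets needed to the pattern of known correlations in general.

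The question is tied to matrix completion. A partial matrix on a chordal graph has a positive semidefinite (PSD) completion as soon as its fully specified blocks are PSD [12]. Blekherman and Shu [2] and Shu [22] bound the error of this test on certain larger classes of graphs. Our problem requires a test on all small sets of vertices, on an arbitrary graph of bounded degree.

In this paper we answer the question for graphs of bounded degree, assuming known variances and a well-conditioned nominal covariance. If every group of assets can be split into sectors of size $K$ by cutting few edges, then any portfolio can be pruned to $K$ assets with little loss. If not, there is a market on the same graph in which every fund with fewer than a constant times $K$ assets loses a fixed fraction of the worst-case SR. The second statement is our main contribution.

Several ideas in the proofs come from elsewhere. The passage from partitions to random partitions is due to Romero, Wrochna and Živný [20]; see also Elek [7]. A relative of our characterization is Sako's theorem that operator norm localization is equivalent to Property A [21]. That theorem uses operators of arbitrary finite range, whereas our data must sit on the given edges, and our bound is linear in the sector size. Local-global gaps on sparse random graphs are classical [1, 4]. To find such a gap inside a *given* graph, we adapt the random walk construction that Bowen [3] used for the Gaboriau–Lyons problem [9], and add a count of its small dense subgraphs.

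Section 2 sets up the model, and Section 3 states the results. Section 4 works out an example, and Section 5 concludes. The proofs are in the appendix.

## 2 Worst-case SR maximization on a graph

### 2.1 Uncertainty model

There are $n$ risky assets and a risk-free asset. The excess returns have mean $\mu$ and covariance $\Sigma$. The variances are known, and we scale them to one. A portfolio is a vector $x\in\mathbf R^n$ of risky positions, with the balance held in the risk-free asset. For a set $J$ of assets, $x_J$ is obtained from $x$ by zeroing the entries outside $J$.

Let $H$ be a graph on the assets. A *model on $H$* is a set $\mathcal U=\mathcal M\times\mathcal S$. Here $\mathcal M$ is a product of compact intervals, and

$$\mathcal S=\{\Sigma\succeq0\mid \Sigma_{ii}=1\text{ for all }i,\ \ \Sigma_{ij}\in\mathcal I_{ij}\text{ for all edges }ij\text{ of }H\},$$

where the $\mathcal I_{ij}$ are closed intervals. The model is *exact* if all the intervals, including those of $\mathcal M$, are points.

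For $\beta\in(0,1]$, the model is *$\beta$-regular* if $\mathcal S$ contains a matrix $\bar\Sigma\succeq\beta I$. This holds, for instance, if $\mathcal S$ contains a factor model in which a fraction $\beta$ of each variance is idiosyncratic. The positive definite matrices are then dense in $\mathcal S$, so admitting singular ones does not change the worst-case risk.

### 2.2 Worst-case SR and least favorable statistics

For a regular model and $x\ne0$, let

$$r_{\rm wc}(x)=\min_{\mu\in\mathcal M}x^T\mu,\qquad \sigma_{\rm wc}(x)=\max_{\Sigma\in\mathcal S}(x^T\Sigma x)^{1/2},\qquad S_{\rm wc}(x)=\frac{\max\{r_{\rm wc}(x),0\}}{\sigma_{\rm wc}(x)}.$$

When $r_{\rm wc}(x)>0$, $S_{\rm wc}(x)$ is the worst-case SR of [14]. An investor with risk aversion $\gamma$ who leverages $x$ optimally gains $S_{\rm wc}(x)^2/(2\gamma)$ in worst-case quadratic utility.

We write $S^\star$ for the maximum of $S_{\rm wc}$, and $S_k^\star$ for its maximum over portfolios with at most $k$ nonzero entries. We use the minimax theorem of [14] in the following form.

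**Proposition 1** (Least favorable statistics [14])**.** *In a regular model, and for $s>0$, we have $S^\star\le s$ if and only if $\Sigma\succeq\mu\mu^T/s^2$ for some $(\mu,\Sigma)\in\mathcal U$.*

Appendix A.1 gives a short proof that covers singular $\Sigma$.

## 3 The number of assets in a nearly optimal fund

### 3.1 Holdings and sector size

Let $k(H,\beta,\delta)$ be the least $k\ge1$ such that

$$S_k^\star\ge(1-\delta)S^\star\quad\text{in every }\beta\text{-regular model on }H.$$

We compare this number with a combinatorial one. The *sector size* $K(H,\epsilon)$ is the least $K\ge1$ with the following property. Every vertex set $V$ can be partitioned into parts of at most $K$ vertices, so that at most $\epsilon|V|$ edges join different parts.

A family of graphs has bounded sector size, for each $\epsilon>0$, exactly when its induced subgraphs form a *hyperfinite* family [6]. Planar graphs of bounded degree are an example [15]. At the other extreme are expanders, in which every set $Z$ of at most $n/2$ vertices has at least $h|Z|$ outgoing edges, for a fixed $h>0$. They have $K(H,\epsilon)>n/2$ for $\epsilon<h/2$.

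### 3.2 Small sectors allow small funds

**Proposition 2** (Pruning)**.** *Let $H$ have maximum degree at most $d$, where $d\ge1$. Given $\beta\in(0,1]$ and $\delta\in(0,1)$, set*

$$\eta=\frac{\beta\delta}{2d},\qquad \epsilon=\frac\eta4\,e^{-2d/\eta}.\tag{1}$$

*In any $\beta$-regular model on $H$, and for any $x$ with $r_{\rm wc}(x)>0$, there is a set $J$ of at most $K(H,\epsilon)$ assets such that*

$$S_{\rm wc}(x_J)\ge(1-\delta)S_{\rm wc}(x).$$

The proof is in Appendix A.2. The small fund is obtained by dropping assets and keeping the other positions, so it is long-only whenever $x$ is.

### 3.3 Large sectors force large funds

**Proposition 3** (Converse)**.** *For every $d\ge1$ and $\epsilon\in(0,1]$ there are $\beta,\delta,c\in(0,1)$ with the following property. Every graph $H$ of maximum degree at most $d$ carries an exact $\beta$-regular model in which*

$$S_k^\star<(1-\delta)S^\star\qquad\text{for all }1\le k\le cK(H,\epsilon).$$

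*The model can be chosen so that a long-only portfolio attains $S^\star$.*

The small funds here may use any weights, and their risk is evaluated using all the information about the assets they omit. Because the optimum is long-only, the conclusion also holds under the budget constraint of [14], with or without short sales.

Proposition 3 comes from a statement about matrices. A *partial matrix* $X$ on $H$ is a symmetric array specified on the diagonal and on the edges of $H$. Let $\lambda(X)$ be the largest value of the smallest eigenvalue among its symmetric completions. Then $X$ has a PSD completion exactly when $\lambda(X)\ge0$. We write $X_J$ for the principal partial submatrix on $J$.

**Proposition 4** (Local and global completion)**.** *For every $d\ge1$ and $\epsilon\in(0,1]$ there is $\theta>0$ such that, for every $\zeta>0$, some $c>0$ has the following property. If $H$ has maximum degree at most $d$ and $cK(H,\epsilon)\ge1$, then there is a partial matrix $X$ on $H$, with unit diagonal and entries in $\{0,\pm1\}$, such that*

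$$\lambda(X)\le-\theta,\qquad \lambda(X_J)\ge-\zeta\quad\text{whenever }1\le|J|\le cK(H,\epsilon).$$

Proposition 4 is proved in Appendix A.3, and Proposition 3 in Appendix A.4.

### 3.4 Characterization

Propositions 2 and 3 give $k(H,\beta,\delta)\le K(H,\epsilon)$ and $k(H,\beta,\delta)\ge cK(H,\epsilon)$, each for its own choice of parameters. Neither choice depends on $H$ except through $d$. This proves the following.

**Proposition 5** (Holdings grow like sector size)**.** *Let $f$ be a positive function on a family of graphs of uniformly bounded degree. The following are equivalent:*

- *For all $\beta,\delta\in(0,1)$, $k(H,\beta,\delta)=O(f(H))$ on the family.*
- *For all $\epsilon\in(0,1]$, $K(H,\epsilon)=O(f(H))$ on the family.*

Taking $f=1$, we see that a bounded number of assets suffices exactly when the induced subgraphs form a hyperfinite family. On expanders of bounded degree, Proposition 3 gives markets that require a constant fraction of all the assets.

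## 4 Numerical example

### 4.1 Setup and computation

The constants $\beta$ and $\delta$ in Proposition 3 are very small, because the construction must work on every graph. On particular graphs the effect is large, even with $\beta=1$.

Let $H$ be $d$-regular, with adjacency matrix $A$. Take $\mu=\mathbf 1$, and let every known correlation be zero. By Proposition 1, $S^{\star2}$ is the Lovász number [18] of the complement of $H$, so we can use its standard bounds.

Put $\Lambda=1+d/|\lambda_{\min}(A)|$ and $M=I+A/|\lambda_{\min}(A)|$. Then $M\succeq(\Lambda/n)\mathbf 1\mathbf 1^T$, and $\operatorname{tr}M\Sigma=n$ for every $\Sigma\in\mathcal S$. Hence $\mathbf 1^T\Sigma\mathbf 1\le n^2/\Lambda$, and the uniform portfolio satisfies

$$S_{\rm wc}(\mathbf 1)\ge\sqrt\Lambda.\tag{2}$$

If $H$ is vertex- and edge-transitive, then $S^\star=\sqrt\Lambda$ [18, Theorems 8 and 9].

Now suppose that $J$ induces a $\chi$-colorable subgraph. Make the assets of each color identical, and make all other pairs uncorrelated. This covariance lies in $\mathcal S$, and the Cauchy–Schwarz inequality gives

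$$S_{\rm wc}(x)\le\sqrt\chi\quad\text{for all }x\text{ supported on }J.\tag{3}$$

### 4.2 Numerical results

Table 1 lists four triangle-free graphs to which these formulas apply. In each, two adjacent assets attain $\sqrt2$, and by (3) four assets do no better.

| graph | $n$ | $d$ | $S_4^\star$ | $S^\star$ |
|---|---|---|---|---|
| cycle | 5 | 2 | 1.414 | 1.495 |
| cycle | 51 | 2 | 1.414 | 1.415 |
| Petersen | 10 | 3 | 1.414 | 1.581 |
| Hoffman–Singleton | 50 | 7 | 1.414 | 1.826 |

Table 1: Worst-case SR of the best four-asset fund and of the robust TP.

The gap can be arbitrarily large. Fix $d\ge3$, and let $H$ be a random $d$-regular graph. With probability tending to one as $n\to\infty$, we have $|\lambda_{\min}(A)|\le2\sqrt d$ [8]. Likewise, for some $c_d>0$, every set of at most $c_dn$ vertices induces average degree below three [13, §4.6], so such sets are 3-colorable.

By (3), no fund with at most $c_dn$ assets exceeds $\sqrt3$. By (2), the uniform portfolio attains at least $(1+\sqrt d/2)^{1/2}$. For large $d$, most of the benefit of diversification therefore arrives only after a fixed fraction of the market is held.

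## 5 Conclusions

For regular models on graphs of bounded degree, the number of assets that a nearly optimal robust fund can require is the sector size, up to a constant factor and a change of tolerances. An adversary can align weakly connected sectors, so holding several of them gains little. An expanding pattern of known correlations can prevent this alignment, even though almost every correlation is unknown.

The lower bound concerns the hardest market on each graph, and we have not optimized the constants. We leave open the case of unbounded degree, and the characterization for a single fixed value of $\beta$.

## A Proofs

### A.1 Proof of Proposition 1

If $\Sigma\succeq\mu\mu^T/s^2$, then $r_{\rm wc}(x)\le x^T\mu\le s\,\sigma_{\rm wc}(x)$ for all $x$. Conversely, if $S^\star\le s$, then for every $x$,

$$\min_{(\mu,\Sigma)\in\mathcal U}(2x^T\mu-x^T\Sigma x)=2r_{\rm wc}(x)-\sigma_{\rm wc}(x)^2\le s^2.$$

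The expression being minimized is concave in $x$ and affine on the convex compact set $\mathcal U$. By the minimax theorem, a single pair $(\mu,\Sigma)$ satisfies $2x^T\mu-x^T\Sigma x\le s^2$ for all $x$. Optimizing over scalar multiples of $x$ gives $(x^T\mu)^2\le s^2x^T\Sigma x$. ∎

### A.2 Proof of Proposition 2

We first show that rare violations of the interval constraints can be repaired.

**Lemma 1.** *Consider a $\beta$-regular model on a graph of maximum degree at most $d$, and let $t\in(0,1)$. Let $\Omega$ be a random correlation matrix such that, for each edge $ij$, $\Omega_{ij}\notin\mathcal I_{ij}$ with probability at most $\beta t/(2d)$. Then some $\Sigma\in\mathcal S$ satisfies $\Sigma\succeq(1-t)\mathbf E\Omega$.*

*Proof.* Put $\Delta_{ij}=\bar\Sigma_{ij}-\Omega_{ij}$ on the violated edges, and $\Delta_{ij}=0$ elsewhere. The absolute row sums of $\mathbf E\Delta$ are at most $\beta t$, so $\|\mathbf E\Delta\|\le\beta t$. The matrix

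$$\Sigma=(1-t)\mathbf E(\Omega+\Delta)+t\bar\Sigma$$

has unit diagonal and meets all the interval constraints. It dominates $(1-t)\mathbf E\Omega$ because $\bar\Sigma\succeq\beta I$. ∎

The next lemma is a quantitative form of part of [20, Theorem 1.6].

**Lemma 2.** *With $\eta$ and $\epsilon$ as in (1), there is a random partition of the vertices into parts of size at most $K(H,\epsilon)$ that cuts each edge with probability at most $\eta$.*

*Proof.* By the minimax theorem, it suffices to find, for any edge weights $p_{uv}\ge0$ of total one, such a partition that cuts weight at most $\eta$.

Let $w_v=\sum_up_{uv}$, so that $\sum_vw_v=2$. Make the vertices with $w_v=0$ singletons. Put $R=2d/\eta$, and group the other vertices by the value of $\lfloor(\log w_v+\xi)/R\rfloor$, where $\xi$ is uniform on $[0,R]$.

An edge with $0<w_u\le w_v$ contributes expected cut weight at most

$$\frac{w_u\log(w_v/w_u)}{R}\le\frac{w_v}{2R}.$$

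For some $\xi$, the total weight between groups is therefore at most $d/R=\eta/2$.

Now partition each group $V$, cutting at most $\epsilon|V|$ edges. Each of these has weight at most $e^R\min_{v\in V}w_v$. Over all groups, this cuts a further weight of at most $2\epsilon e^R=\eta/2$. ∎

To prove the proposition, draw a partition from Lemma 2. For each part $J$, choose a matrix in $\mathcal S$ that attains $\sigma_{\rm wc}(x_J)$. Write its block on $J$ as the Gram matrix of unit vectors $z_i\in\mathbf R^n$, $i\in J$. After an orthogonal transformation of each part, we may assume that

$$\sum_{i\in J}x_iz_i=\sigma_{\rm wc}(x_J)\,e_1.$$

The Gram matrix $\Omega$ of all the $z_i$ meets the interval constraint on every uncut edge.

Let $s$ be the largest value of $S_{\rm wc}(x_J)$ over sets with $|J|\le K(H,\epsilon)$ and $x_J\ne0$. Since $\mathcal M$ is a box,

$$0<r_{\rm wc}(x)=\sum_Jr_{\rm wc}(x_J)\le s\sum_J\sigma_{\rm wc}(x_J)=s\,(x^T\Omega x)^{1/2}.$$

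Lemma 1 with $t=\delta$ gives $\sigma_{\rm wc}(x)^2\ge(1-\delta)r_{\rm wc}(x)^2/s^2$. Thus $s\ge\sqrt{1-\delta}\,S_{\rm wc}(x)\ge(1-\delta)S_{\rm wc}(x)$. ∎

### A.3 Proof of Proposition 4

We scatter short random walks over an expanding part of $H$. The graph that records which walks touch has many independent cycles, while its small subgraphs are nearly forests. A suitable choice of signs on its edges is then inconsistent globally and nearly consistent locally.

#### Constants

Put

$$q=\Big(1-\frac{\epsilon^2}{4d^2}\Big)^{1/2},\qquad g=\frac{1+q}{1-q},\qquad C=24g^2,\qquad D=4dC.$$

Choose an integer $L$ so large that $\rho=Dg/L$ satisfies

$$(eD)^{12}\rho\le\frac12,\qquad 2L^2\rho^3\le\frac1{8D^2}.\tag{4}$$

Choose $\kappa\in(0,1/2)$ whose binary entropy $h_2(\kappa)$ is less than $1/(dL)$, and set

$$\theta=\frac1{\cos\pi\kappa}-1.$$

These constants depend only on $d$ and $\epsilon$.

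Given $\zeta$, choose an integer $\ell\ge d/(3\zeta)$ so large that

$$\sum_{b\ge1}12\ell b\,\big(48e\,dL\ell\,2^{-\ell}\big)^b\le\frac1{4D^2}.\tag{5}$$

Finally, set

$$c_1=\frac{\rho^\ell}{2LD^\ell},\qquad K_0=96\ell L^2D^{6\ell+2},\qquad c=\min\Big\{\frac{c_1}2,\frac1{K_0+1}\Big\}.$$

Let $K=K(H,\epsilon)-1$. The hypothesis $cK(H,\epsilon)\ge1$ gives $K\ge K_0\ge2L^2$ and $cK(H,\epsilon)\le c_1K$.

#### An expanding subgraph

Some vertex set $V$ has no partition into parts of size at most $K$ that cuts at most $\epsilon|V|$ edges. Starting from $V$, repeatedly remove a nonempty set $Z$ that has $|Z|\le K$ and at most $\epsilon|Z|$ edges to the rest of the current set. The process cannot exhaust $V$.

It therefore stops at an induced subgraph $F$ in which every nonempty set $Z$ of at most $K$ vertices has more than $\epsilon|Z|$ outgoing edges. In particular, $F$ has $m>K$ vertices.

Let $P=I-\mathcal L_F/(2d)$, where $\mathcal L_F$ is the Laplacian of $F$. This is a symmetric stochastic matrix with $0\preceq P\preceq I$. We need the standard estimate (compare [10])

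$$f^TP^tf\le q^t\|f\|_2^2+2\|f\|_1^2/K\qquad(f\ge0,\ t=0,1,\dots).\tag{6}$$

To prove it, first let $f\ge0$ be supported on at most $K$ vertices. Applying expansion to the level sets of $f^2$, and then the Cauchy–Schwarz inequality, we get

$$\epsilon\|f\|_2^2\le\sum_{uv\in F}|f_u^2-f_v^2|\le\sqrt{2d}\,\|f\|_2\Big(\sum_{uv\in F}(f_u-f_v)^2\Big)^{1/2}.$$

Hence $f^T(I-P)f\ge(1-q^2)\|f\|_2^2$.

For general $f\ge0$, put $z=2\|f\|_1^2/K$. The function $(f-\|f\|_1/K)_+$ is supported on at most $K$ vertices and has squared norm at least $\|f\|_2^2-z$. Its differences along edges are no larger than those of $f$. Therefore

$$f^TPf-z\le q^2(\|f\|_2^2-z).$$

Since $P^2\preceq P$, and $P$ preserves nonnegativity and the sum of entries, (6) follows by induction.

Define $G=\sum_{t,t'=1}^LP^{1+|t-t'|}$. Since $\sum_{t,t'}q^{|t-t'|}\le gL$, (6) gives, for $f\ge0$ and $j\ge1$,

$$\max\{f^TG^jf,\ f^TPG^jf\}\le(gL)^j\|f\|_2^2+2L^{2j}\|f\|_1^2/K.\tag{7}$$

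#### A random graph of walks

Let $N=\lceil Cm/L^2\rceil$. Then $m\le NL^2$ and $2dN/m\le D/L^2$. Draw $N$ independent walks $W_i(1),\dots,W_i(L)$ with transition matrix $P$ and uniform starting points. Thus

$$\mathbf{Prob}\big(W_i(t)=u,\ W_i(t')=v\big)=(P^{|t-t'|})_{uv}/m.$$

Two walks *touch* if a vertex of one equals, or is adjacent to, a vertex of the other. The indicator of "equal or adjacent" is entrywise at most $2dP$. Let $\Gamma$ be the graph on $\{1,\dots,N\}$ whose edges are the touching pairs. We estimate four quantities.

*Degrees.* A walk touches any fixed walk with probability at most $2dL^2/m\le D/N$. Conditionally on $W_i$, the degree of $i$ is binomial with mean at most $D$. Hence

$$\mathbf E\sum_i\deg(i)^2\le2D^2N.\tag{8}$$

*Edges.* Let $M$ count the pairs $(t,t')$ with $W_1(t)=W_2(t')$. Then $\mathbf EM=L^2/m$. Applying (6) to coordinate vectors gives

$$\mathbf EM^2=\frac1{m^2}\sum_{t_1,t_2,t_1',t_2'}\operatorname{tr}P^{|t_1-t_2|+|t_1'-t_2'|}\le\frac{g^2L^2+2L^4/K}m\le\frac{2g^2L^2}m.$$

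So $\mathbf{Prob}(M>0)\ge(\mathbf EM)^2/\mathbf EM^2\ge L^2/(2g^2m)$. The expected number of edges of $\Gamma$ is therefore at least

$$\frac{N^2}4\cdot\frac{L^2}{2g^2m}\ge3N.\tag{9}$$

*Short cycles.* Take a union bound over the times and places of contact. It shows that $j\ge3$ given walks form a cycle, in a given order, with probability at most $(2d/m)^j\operatorname{tr}G^j$. By (7), the expected number of $j$-cycles is at most $m(\rho^j+2D^j/K)$. By (4) and $K\ge K_0$, the expected number of cycles of length at most $6\ell$ is at most

$$NL^2\big(2\rho^3+12\ell D^{6\ell}/K\big)\le\frac N{4D^2}.\tag{10}$$

*Obstructions.* Let $\mathcal A$ be a set of vertices of $\Gamma$. An *ear* of $\mathcal A$ is a path on $\ell$ vertices outside $\mathcal A$, both of whose ends have neighbors in $\mathcal A$. An *obstruction* is a connected set $\mathcal A$ of $a$ vertices together with $b\ge1$ disjoint ears, where

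$$a\le\min\{c_1K,\ 12\ell b\}.$$

A given tree on $a$ walks is present with probability at most $(D/N)^{a-1}$, as we see by removing leaves one at a time. By Cayley's formula, the expected number of connected sets of size $a$ is at most

$$\binom Naa^{a-2}(D/N)^{a-1}\le N(eD)^a.$$

Condition on the walks in $\mathcal A$. They visit a set $Z$ with $|Z|\le aL\le c_1KL$. A given sequence of $\ell$ other walks forms an ear with probability at most $2d(2d/m)^\ell\,\mathbf 1_Z^TPG^\ell\mathbf 1_Z$. By (7) and the choice of $c_1$, the conditional expected number of ears is at most

$$2d|Z|\big(\rho^\ell+2D^\ell|Z|/K\big)\le4daL\rho^\ell.$$

Disjoint ears use independent walks. So the conditional expected number of unordered collections of $b$ disjoint ears is at most

$$\frac{(4daL\rho^\ell)^b}{b!}\le\big(48e\,dL\ell\rho^\ell\big)^b.$$

Multiply this by $N(eD)^a\le N(eD)^{12\ell b}$, and sum over $a\le12\ell b$ and $b\ge1$. By (4) and (5), the expected number of obstructions is at most $N/(4D^2)$.

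Now delete one vertex from each obstruction and from each cycle of length at most $6\ell$. By (10), the expected number of deleted vertices is at most $N/(2D^2)$. By (8) and the Cauchy–Schwarz inequality, the expected number of edges lost is at most $N$.

In view of (9), we can fix an outcome in which the remaining induced subgraph $\Gamma_0$ has at least $2N$ edges. It has girth greater than $6\ell$ and contains no obstruction.

#### Small subgraphs are nearly forests

For an edge set $E$, let $\nu(E)$ be its cycle rank, which is $|E|$ minus the size of a maximal forest in $E$. We claim that

$$\nu(E)<\frac{|E|}{6\ell}\tag{11}$$

for every nonempty edge set $E$ of $\Gamma_0$ that spans at most $c_1K$ vertices.

Suppose not. Take a minimal counterexample $E$, and write $\nu=\nu(E)$. By minimality, $E$ is connected and has no vertex of degree one. By the girth bound it is not a cycle, so $\nu\ge2$. Deleting one edge of a cycle and using minimality gives $6\ell(\nu-1)<|E|$.

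Suppress the vertices of degree two. The result is a connected multigraph of minimum degree at least three, so it has at most $3(\nu-1)$ edges. Each of them represents a chain of edges of $E$. Call a chain *short* if it has at most $\ell$ edges.

The short chains contain at most $3\ell(\nu-1)<|E|$ edges in total. By minimality, their union has cycle rank less than $\nu/2$. Extend a maximal forest of short chains to a spanning tree of the multigraph. This tree omits $\nu$ chains, of which fewer than $\nu/2$ are short. It therefore omits $b>\nu/2$ chains with at least $\ell$ interior vertices each.

Remove $\ell$ consecutive interior vertices from each of these $b$ chains. The remaining vertex set is connected, and the removed paths are disjoint ears of it. Its size is at most $c_1K$, and also at most $|E|\le6\ell\nu<12\ell b$. This is an obstruction, so (11) is proved.

Edmonds' theorem [5] states that a nonnegative vector on the edges of a graph is a mixture of forest indicators if its sum over each edge set $E$ is at most $|E|-\nu(E)$. With (11), it gives the following.

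$(\ast)$ *Every subgraph of $\Gamma_0$ on at most $c_1K$ vertices has a random forest that contains each of its edges with probability $1-1/(6\ell)$.*

#### Globally inconsistent signs

Let $U$ be the set of vertices of $F$ visited by the walks of $\Gamma_0$. The induced graph $H[U]=F[U]$ has at most $dLN$ edges. For each $v\in U$, choose a walk $o(v)$ of $\Gamma_0$ that visits $v$.

Given signs $\phi_{ij}=\pm1$ on the edges of $\Gamma_0$, set $\phi_{ii}=1$, and define

$$\tilde\phi_{uv}=\phi_{o(u)o(v)}\quad\text{on the edges of }H[U].$$

This makes sense because $o(u)$ and $o(v)$ are equal or touch. Call a signing of a graph *trivial* if it has the form $\xi_u\xi_v$ for some vertex signs $\xi$. We show that $\phi$ is trivial whenever $\tilde\phi$ is.

Suppose $\tilde\phi_{uv}=\xi_u\xi_v$. Let $u$ lie on walk $i$ and $v$ on walk $j$, with $u$ and $v$ equal or adjacent. Consecutive terms of the sequence $i,o(u),o(v),j,i$ are equal or adjacent in $\Gamma_0$. Since the girth exceeds four, the sequence traverses each edge an even number of times. Hence

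$$\phi_{ij}=(\phi_{i\,o(u)}\xi_u)(\phi_{j\,o(v)}\xi_v).$$

The case $j=i$ shows that $y_i=\phi_{i\,o(u)}\xi_u$ is constant as $u$ moves along walk $i$. The general case then reads $\phi_{ij}=y_iy_j$, so $\phi$ is trivial.

Signings form a group under multiplication, and $\phi\mapsto\tilde\phi$ is a homomorphism. There are at least $2^{2N}$ signings of $\Gamma_0$, of which at most $2^N$ are trivial. The signings $\tilde\phi$ therefore occupy at least $2^N$ classes modulo the trivial ones.

At most $2^{h_2(\kappa)dLN}<2^N$ signings of $H[U]$ have $\kappa dLN$ or fewer negative edges, so one of these classes contains no such signing. Thus we can fix $\phi$ such that

$$\#\{\text{edges }uv\text{ of }H[U]:\ \tilde\phi_{uv}\ne\xi_u\xi_v\}>\kappa dLN\quad\text{for all }\xi\in\{\pm1\}^U.\tag{12}$$

#### The partial matrix

Let $X$ have unit diagonal, entries $\tilde\phi_{uv}$ on the edges of $H[U]$, and zeros on the other edges of $H$.

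Suppose that $X+\theta I$ has a PSD completion. Then there are unit vectors $z_v$ with $\tilde\phi_{uv}z_u^Tz_v=\cos\pi\kappa$ on the edges of $H[U]$. As in [11], let $\xi_v$ be the sign of the inner product of $z_v$ with a common standard Gaussian vector. Each edge has $\xi_u\xi_v\ne\tilde\phi_{uv}$ with probability $\kappa$, which contradicts (12). Hence $\lambda(X)\le-\theta$.

Now let $|J|\le c_1K$, and apply $(\ast)$ to the subgraph induced on $o(J\cap U)$. For each forest, choose signs $y_i$ with $y_iy_j=\phi_{ij}$ on its edges. Put $\xi_v=y_{o(v)}$ for $v\in J\cap U$.

The direct sum of $\mathbf E\xi\xi^T$ and the identity on $J\setminus U$ is a correlation matrix. It differs from $X_J$ by at most $1/(3\ell)$ on each edge. Correcting these entries changes it by at most $d/(3\ell)\le\zeta$ in operator norm. Hence $\lambda(X_J)\ge-\zeta$. ∎

### A.4 Proof of Proposition 3

Apply Proposition 4 with $\zeta=\theta/4$, and call the resulting constant $c_0$. In this section we write $K=K(H,\epsilon)$. We will choose $c\le c_0$. If $c_0K<1$, the required inequality is vacuous, and zero known correlations with $\mu=e_1$ will do. So assume $c_0K\ge1$, and let $X$ be the partial matrix of Proposition 4.

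#### The market

Split the vertices into independent sets $V_1,\dots,V_{d+1}$. Let $X_0=X$, and obtain $X_j$ from $X_{j-1}$ by adding $d$ to the diagonal entries in $V_j$. The numbers $\lambda_j=\lambda(X_j)$ are nondecreasing, and $\lambda_0\le-\theta$. Completion by zeros shows that $\lambda_0\ge1-d$ and $\lambda_{d+1}\ge1$.

Put $\tau=\theta/(4(d+1))$. The sequence $\lambda_j$ rises by more than $\theta/2$ by the time it first exceeds $-\theta/2$. Hence, for some $j$,

$$\lambda_{j-1}\le-\theta/2,\qquad \lambda_j\ge\lambda_{j-1}+2\tau.$$

Let $h=-\lambda_{j-1}-\tau$, which lies in $[\theta/4,d]$. Define

$$Y=X_{j-1}+hI,\qquad Q=X_j+hI,\qquad \mu=\sqrt d\,\mathbf 1_{V_j}\ne0.$$

Since $V_j$ is independent, $Q=Y+\mu\mu^T$ on the specified entries. Moreover,

$$\lambda(Y)=-\tau,\qquad\lambda(Q)\ge\tau,\qquad\lambda(Y_J)\ge0\quad\text{for }|J|\le c_0K.\tag{13}$$

Take the exact model with mean $\mu$ whose covariances are the PSD completions of $Q$. The diagonal of $Q$ lies in $[1,2d+1]$. Rescaling the assets to unit variance changes no SR, and gives a $\beta$-regular model with $\beta=\tau/(2d+1)$. We keep the unscaled notation, since Proposition 1 and the conclusion of Lemma 1 are preserved by this rescaling. Put $t=\tau/(2d)$, so that $0<t<1/2$.

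#### The whole market

By Proposition 1, the partial matrix

$$Q-\mu\mu^T/S^{\star2}=Y+(1-1/S^{\star2})\mu\mu^T$$

has a PSD completion. The specified entries of $\mu\mu^T$ form a diagonal matrix between $0$ and $dI$. Since $\lambda(Y)=-\tau$, we must have $(1-1/S^{\star2})d\ge\tau$, that is,

$$S^{\star2}\ge\frac1{1-2t}.\tag{14}$$

#### Small funds

Let $R=\lceil2d/(\beta t)\rceil$ and $c=c_0/(d+1)^R$. Fix a nonempty set $J$ with $|J|\le cK$. For $r=0,\dots,R-1$, let $J_r$ be the set of vertices within distance $r$ of $J$. Then $|J_r|\le c_0K$.

Define a block diagonal covariance $\Omega_r$ as follows. On $J_r$, take a PSD completion of $Y_{J_r}$, which exists by (13), and add the corresponding block of $\mu\mu^T$. On the complement of $J_r$, take the block of any PSD completion of $Q$.

The matrix $\Omega_r$ agrees with $Q$ except possibly on the edges that leave $J_r$. It also satisfies $x^T\Omega_rx\ge(x^T\mu)^2$ for all $x$ supported on $J$.

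Each edge leaves $J_r$ for at most one $r$. So we can apply Lemma 1, with $r$ chosen uniformly. It gives a covariance $\Sigma$ in the model with $x^T\Sigma x\ge(1-t)(x^T\mu)^2$ for all $x$ supported on $J$. Thus $S_k^{\star2}\le1/(1-t)$ for $1\le k\le cK$.

Combining this with (14), we get

$$\Big(\frac{S_k^\star}{S^\star}\Big)^2\le\frac{1-2t}{1-t}<\Big(1-\frac t2\Big)^2,$$

so $\delta=t/2$ has the required property.

Finally, take a portfolio that attains $S^\star$, and reverse the sign of the excess return of each asset that it sells short. The new model is exact and $\beta$-regular on the same graph. It has the same values $S^\star$ and $S_k^\star$, and it has a long-only maximizer. ∎
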